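\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
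\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{How Many Variables Must Be Measured to Estimate\\ a Precision Matrix Entry on a Known Graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the graph of a Gaussian graphical model is known, the estimator of Le and Zhong (2021) recovers an entry of the precision matrix from the $s$ variables in one closed neighborhood. We determine how far it can be improved by any procedure that measures at most $m$ variables per subject, chosen with full adaptivity. We take the worst case over models of any dimension in which this neighborhood has $s\ge4$ vertices, every other has at most $20s$, and the condition number is at most $\kappa$, where $\kappa\ge2$. As the sample size grows with the model fixed, the best local minimax risk exceeds the complete-data Cram\'er--Rao bound by a worst-case factor of order $1+\kappa(\log s/\log m)^2$ if $m\ge s$, and of order $\kappa\{1+\kappa(s-m)/m\}^2$ if $2\le m<s$. Reducing the factor to $1+\varepsilon$, for small $\varepsilon$, takes $s^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ variables per subject. The lower bounds come from an explicit family of graphs, and nonadaptive designs match them.
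\end{abstract}

\section{Introduction}

An entry of a Gaussian precision matrix measures the direct association between two variables once all the others are accounted for. In applications such as genomics, the positions of the zero entries are often supplied by a known network, and only the remaining entries have to be estimated. The zeros carry information. When all $p$ variables are recorded on every subject, the constrained maximum likelihood estimator of Dempster (1972) uses them fully and asymptotically attains the Cram\'er--Rao bound. However, an investigator who is interested in one edge of a large network would prefer to measure only a few variables on each subject.

Le and Zhong (2021) showed that this is enough for valid inference. They estimate a column of the precision matrix by inverting the sample covariance matrix of the $s$ variables in the closed neighborhood of the corresponding vertex, and they prove rates of convergence and asymptotic normality in high dimensions. The same estimator was considered for distributed computation by Wiesel and Hero (2012). Meng et al.\ (2014) replaced the neighborhood by a ball of any radius. They proved that the asymptotic error of their relaxed marginal likelihood estimator is nonincreasing in the radius, and they found in experiments that radius two nearly matches global maximum likelihood. These papers are the closest to ours. They study particular estimators on particular sets of variables, and so they leave open whether a better choice of variables would give a much smaller variance at the same cost. The variables could lie anywhere in the graph, could change from one subject to the next, and could depend on the values already seen.

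Limits on the number of measurements per subject have been studied for other purposes. Examples are split questionnaires (Raghunathan and Grizzle, 1995), linear prediction (Cesa-Bianchi et al., 2011) and Toeplitz covariance estimation (Eldar et al., 2020). For graphical models, Dasarathy et al.\ (2016) and Scarlett and Cevher (2017) gave upper and lower bounds for recovering an unknown graph from actively chosen variables, and Vinci et al.\ (2019) treated the case in which some pairs are never observed together. To our knowledge, the loss of efficiency that such a limit causes on a known graph has not been determined.

This paper finds the worst-case loss, up to absolute constants, for every budget $m\ge2$. We assume that the condition number is at most $\kappa$, where $\kappa\ge2$, that $s\ge4$, and that no closed neighborhood has more than $20s$ vertices. Risks are asymptotic in the sample size, and the worst case is taken over all dimensions. Three conclusions follow. First, the Le--Zhong estimator loses a factor of order $\kappa$, and a budget equal to any fixed power of $s$ improves this worst case by only a constant factor. Second, approaching the Cram\'er--Rao bound can require a budget exponential in $\sqrt\kappa$, even on graphs of bounded degree. Third, $s$ is an exact threshold. With $s-1$ measurements per subject, every procedure can be worse than the Le--Zhong estimator by a factor of order $(1+\kappa/s)^2$, and with $s/2$ measurements the total loss is of order $\kappa^3$.

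The main contribution is the family of examples behind the lower bounds. In these examples the zeros of the precision matrix are very informative about one edge, but the information is spread so thinly that a small set of variables holds little of it. The supporting tools are known. We use the van Trees inequality (Gill and Levit, 1995) with the score projected on what has been observed, as Barnes et al.\ (2020) do under communication constraints. For the upper bound with $m\ge s$, we linearize the estimator of Meng et al.\ (2014) and analyze it by the exponential weights of Combes and Thomas (1973). The length scale $\sqrt\kappa$ is familiar from the decay of inverses of band matrices (Demko et al., 1984).

Section 2 sets up the problem and describes the estimators. Section 3 states the bounds, Section 4 constructs the examples, and Section 5 gives closing remarks. The two theorems are proved in the Appendix.

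\section{Estimators of a precision matrix entry under a measurement budget}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\ve_u$ for a standard basis vector, $\bI$ for an identity matrix and $\bJ$ for a matrix of ones. The letters $c$ and $C$ stand for positive absolute constants that may differ between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

Let $G$ be a known graph on $\{1,\dots,p\}$. Let $\cE$ be the set of pairs $(u,v)$ such that $u=v$ or $uv$ is an edge, and let $\cL_G$ be the space of symmetric matrices that vanish outside $\cE$. The subjects $\bX_1,\dots,\bX_n$ are independent copies of $\bX\sim N(0,\bS)$, where $\bO=(\omega_{uv})=\bS^{-1}\in\cL_G$. The target is $\omega_{ij}$ for a given $(i,j)\in\cE$. Let $N=\{u:(i,u)\in\cE\}$ be the closed neighborhood of $i$, and let $s=|N|$.

The score of one subject in a direction $\bH\in\cL_G$ is
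\begin{equation}\label{score}
\xi(\bX)=\tfrac12\{\tr(\bS\bH)-\bX^T\bH\bX\},\qquad \Var\,\xi(\bX)=\tfrac12\tr(\bS\bH\bS\bH).
\end{equation}
The complete-data Cram\'er--Rao bound for $\omega_{ij}$ is therefore
\[
V=\sup_{0\ne\bH\in\cL_G}\frac{2H_{ij}^2}{\tr(\bS\bH\bS\bH)}.
\]
We will use its dual form. For symmetric matrices, put $\langle\bA,\bB\rangle_{\bO}=\tr(\bA\bO\bB\bO)$, with norm $\|\cdot\|_{\bO}$. Let $\bC=(\ve_i\ve_j^T+\ve_j\ve_i^T)/2$.

\begin{lemma}\label{dual}
$V=2\min\{\|\bA\|_{\bO}^2:\ \bA=\bA^T,\ \bA=\bC\text{ on }\cE\}$.
\end{lemma}

\noindent\textit{Proof:} For feasible $\bA$ and $\bH\in\cL_G$, we have $H_{ij}=\tr(\bA\bH)=\langle\bA,\bS\bH\bS\rangle_{\bO}$. The Cauchy--Schwarz inequality gives $V\le2\|\bA\|_{\bO}^2$. The minimizer is orthogonal to all symmetric matrices that vanish on $\cE$. Hence $\bH=\bO\bA\bO$ belongs to $\cL_G$, and this direction gives equality. \hfill$\square$

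\medskip
A \emph{procedure with budget $m$} reads entries of the $n\times p$ data matrix one at a time, at most $m$ from each row, and then returns an estimate $\hat\omega$. Each choice may depend on all earlier readings and on an independent random seed. Rows may be revisited in any order. For a sequence of procedures indexed by $n$, define the local asymptotic risk at $\bO$ by
\begin{equation}\label{risk}
\cR=\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{\bO'\in\cL_G,\ \|\bO'-\bO\|<M/\sqrt n}\ \E_{\bO'}\min\{n(\hat\omega-\omega'_{ij})^2,\,4M^2\}.
\end{equation}
If the error multiplied by $\sqrt n$ converges to $N(0,\sigma^2)$ along every sequence of parameters in $\cL_G$ that tends to $\bO$, then $\cR=\sigma^2$.

The Le--Zhong estimator is the $(i,j)$ entry of the inverse sample covariance matrix of $\bX_N$. It has budget $s$, and its risk is
\begin{equation}\label{h}
h=(\bS_{NN}^{-1})_{ii}(\bS_{NN}^{-1})_{jj}+\omega_{ij}^2.
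\end{equation}
Here and below, $\bS_{SS}^{-1}$ is the inverse of the submatrix $\bS_{SS}$. We extend this estimator to larger and to smaller budgets. An estimate is set to zero whenever a matrix to be inverted is not positive definite.

\medskip
\noindent\textit{Larger budgets.} Let $S$ be the ball of radius $r\ge1$ around $i$, and let $O$ be the set of vertices at distance at least $r$ from $i$. Measure $\bX_S$ on every subject, and let $\hat\bK$ be the inverse of its sample covariance matrix. Let $\mathcal A$ consist of the symmetric $S\times S$ matrices that agree with $\bC$ at all their positions in $\cE\cup(O\times O)$. Define
\begin{equation}\label{ball}
\hat\omega=\tr(\hat\bA\hat\bK),\qquad \hat\bA=\mathop{\rm arg\,min}_{\bA\in\mathcal A}\tr(\bA\hat\bK\bA\hat\bK).
\end{equation}
Finding $\hat\bA$ requires one linear system. For $r=1$ the set $\mathcal A$ has a single element, and (\ref{ball}) is the Le--Zhong estimator.

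\medskip
\noindent\textit{Smaller budgets.} Let $2\le m<s$ and $k=s-m$. We choose subsets $S_1,\dots,S_B$ of $N$, called panels, as follows.
\begin{itemize}
\item[(i)] If $3k>s$, split $N$ into $g=\lceil s/\lfloor m/2\rfloor\rceil$ sets $T_a$ of size at most $m/2$. Use the $B=g^2$ panels $T_a\cup T_b$, indexed by ordered pairs.
\item[(ii)] If $3k\le s$, let $g=\lfloor s/(3k)\rfloor$. Choose $3g$ disjoint subsets of $N$ of size $k$, and arrange them in $g$ triples. Use their $B=3g$ complements in $N$.
\end{itemize}
Every panel has at most $m$ elements, and every pair in $N$ lies in some panel. Measure each panel on its own $\lfloor n/B\rfloor$ subjects. Fit $\bS_{NN}$ to the distinct entries of the $B$ sample covariance matrices by generalized least squares, with the Wishart covariance of each panel estimated by plugging in its sample covariance. Report the $(i,j)$ entry of the inverse of the fitted matrix. We call this the \emph{panel estimator}.

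\section{Main results}

Fix an integer $s\ge4$ and a number $\kappa\ge2$. We consider instances $(G,\bO,i,j)$, of any dimension $p$, that satisfy two conditions.
\begin{itemize}
\item[(C1)] $\bO\in\cL_G$ is positive definite and $\lambda_{\max}(\bO)\le\kappa\lambda_{\min}(\bO)$.
\item[(C2)] The closed neighborhood of $i$ has $s$ vertices, and every closed neighborhood has at most $20s$.
\end{itemize}

\noindent\textit{Remark 1.} These are quantitative forms of the assumptions of Le and Zhong (2021), who bound the spectrum and take the numbers of nonzero entries in the columns to be of a common order.

\medskip
Write
\[
x=\frac{\log m}{\sqrt\kappa\,\log s}\quad(m\ge s),\qquad\qquad \Gamma=1+\kappa\,\frac{s-m}{m}\quad(2\le m<s).
\]
The first theorem is the lower bound. It applies even to procedures designed with knowledge of the center $\bO$ of the neighborhood in (\ref{risk}).

\begin{theorem}\label{lower}
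For all $s\ge4$, $\kappa\ge2$ and $m\ge2$, there is an instance satisfying (C1) and (C2), with $i\neq j$, on which every sequence of procedures with budget $m$ obeys
\[
\text{(a)}\quad \cR\ge\coth^2(Cx)\,V\ \ \text{if }m\ge s,\qquad\qquad
\text{(b)}\quad \cR\ge c\,\kappa\,\Gamma^2\,V\ \ \text{if }m<s.
\]
Part (a) also holds for procedures that read at most $nm$ entries in total, with no limit on individual rows.
\end{theorem}

The second theorem shows that the estimators of Section 2 match these bounds. Their designs depend only on $G$, $i$ and $m$, and they need no knowledge of $\bO$ or $\kappa$.

\begin{theorem}\label{upper}
Let $s\ge4$ and $\kappa\ge2$. Under (C1) and (C2), we have $h\le\kappa V$, and the following hold.
\begin{itemize}
\item[(a)] If $m\ge s$, the estimator (\ref{ball}) with $r=\lfloor(3+\log m/\log s)/4\rfloor$ has budget $m$ and $\cR\le\coth^2(cx)\,V$.
\item[(b)] If $2\le m<s$, the panel estimator has $\cR\le C\,\Gamma^2h\le C\kappa\,\Gamma^2\,V$.
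\end{itemize}
\end{theorem}

Let $\Lambda(m,s,\kappa)=\sup\inf\cR/V$, where the infimum is over sequences of procedures with budget $m$ and the supremum is over instances satisfying (C1) and (C2).

\begin{corollary}\label{cor}
For $s\ge4$ and $\kappa\ge2$,
\[
\Lambda(m,s,\kappa)\asymp
\begin{cases}
\kappa\{1+\kappa(s-m)/m\}^2,&2\le m<s,\\[2pt]
1+\kappa(\log s/\log m)^2,&m\ge s.
\end{cases}
\]
For $0<\varepsilon\le1/2$, the smallest $m\ge s$ with $\Lambda(m,s,\kappa)\le1+\varepsilon$ satisfies
$\log m\asymp\sqrt\kappa\,\log(1/\varepsilon)\log s$.
\end{corollary}

\noindent\textit{Proof:} The first claim follows from the two theorems and $\coth^2y\asymp1+y^{-2}$. For the second, $\coth^2y\le1+\varepsilon$ holds exactly when $y\ge\operatorname{arsinh}(\varepsilon^{-1/2})$, and this threshold is of order $\log(1/\varepsilon)$. Apply this with $y=Cx$ and with $y=cx$. \hfill$\square$

\begin{table}[ht]
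\centering
\caption{Order of the worst-case loss at selected budgets.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Budget $m$ & $2$ & $\lfloor s/2\rfloor$ & $s-1$ & $s$ & $s^a$, $a\ge1$\\
\midrule
$\Lambda(m,s,\kappa)$ & $\kappa^3s^2$ & $\kappa^3$ & $\kappa(1+\kappa/s)^2$ & $\kappa$ & $1+\kappa/a^2$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} lists some cases. Since $h\le\kappa V$, the instance of Theorem \ref{lower}(b) has $\cR\ge c\Gamma^2h$. Thus $s$ is the smallest budget with which the variance $h$ can always be matched up to a factor free of the condition number.

\medskip
\noindent\textit{Remark 2.} Some edges in our examples have weight zero at the center $\bO$. The expectation in (\ref{risk}) is continuous in $\bO'$, so Theorem \ref{lower} is unchanged if the supremum is restricted to matrices whose support is exactly $\cE$. Both theorems also cover an unknown mean: it can only make estimation harder, and our estimators can use centered sample covariances.

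\section{Least Favorable Examples}

We use the following quantities in the rest of the paper:
\[
\rho=\frac{\kappa-1}{\kappa+1},\qquad\bar\rho=1-\rho=\frac2{\kappa+1},\qquad \eta=\operatorname{arcosh}(\rho^{-2}),\qquad\zeta=\tanh\eta=\sqrt{1-\rho^4}.
\]
Since $\kappa\ge2$, we have $\rho\ge1/3$ and $\cosh\eta\le9$. Consequently
\begin{equation}\label{scales}
\bar\rho\le1-\rho^2\le\zeta^2\le4\bar\rho,\qquad\eta\asymp\zeta\asymp\kappa^{-1/2}.
\end{equation}

\subsection{The Graph and the Precision Matrix}

The graph is a tree of small cells, each wired according to a pattern. A \emph{pattern} is a symmetric $\nu\times\nu$ matrix $\bD$ of zeros and ones, with unit diagonal and with all row sums equal to some $d<\nu$. Let $\vg=\mathbf 1/\sqrt\nu$, and complete it to an orthonormal eigenbasis $\vg,\vf_1,\dots,\vf_{\nu-1}$ of $\bD$. Then
\begin{equation}\label{pattern}
\frac{\bD}{d}=\vg\vg^T+\sum_a\lambda_a\vf_a\vf_a^T,\qquad
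\frac{\bJ-\bD}{\nu-d}=\vg\vg^T-\frac1\mu\sum_a\lambda_a\vf_a\vf_a^T,
\end{equation}
where $|\lambda_a|\le1$ and $\mu=\sum_a\lambda_a^2=\nu/d-1$. The two matrices in (\ref{pattern}) have disjoint supports. We need three patterns.
\begin{itemize}
\item $\bD=\bI_2$, for which $\mu=1$.
\item $\bD=\bI_3$, for which $\mu=2$.
\item The \emph{splitter} of order $2q$, where $q=4^t$ for an integer $t\ge1$:
\[
\bD=\tfrac12\big\{\bJ_{2q}+(2\bI_4-\bJ_4)^{\otimes t}\otimes(2\bI_2-\bJ_2)\big\}.
\]
The Kronecker product has entries $\pm1$, unit diagonal, zero row sums, and eigenvalues in $\{0,\pm2\sqrt q\}$. Hence $d=q$, $\mu=1$ and $\lambda_a^2\le1/q$.
\end{itemize}

Fix $q$ and integers $L\ge1$ and $s_*\ge1$. Choose an integer $L'>L$ with $2^{L-L'}\le\zeta^2$. We build a rooted tree of cells with depths $0,\dots,L'$. A cell is a union of \emph{sites}, and the sites are disjoint sets of vertices. The root cell has the single site $\{i,j\}$. Every other cell has a pattern, and one site for each row of that pattern. The pattern is $\bI_2$ at depth $1$, the splitter at depths $2,\dots,L$, and $\bI_3$ at depths $L+1,\dots,L'$. The two sites at depth $1$ have $\lfloor(s-2)/2\rfloor$ and $\lceil(s-2)/2\rceil$ vertices. Every deeper site has $s_*$ vertices.

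Identify the coordinate vector of a site with the indicator of its vertices, scaled to unit length. A cell other than the root then has one \emph{inward} vector $\vg$ and $\nu-1$ \emph{outward} vectors $\vf_a$ in $\mathbb R^p$. The root has the single outward vector $(\ve_i+\ve_j)/\sqrt2$. Every cell of depth less than $L'$ has one child for each of its outward vectors. This determines the tree.

The graph $G$ joins $i$ to $j$, and it joins every vertex of a cell to every vertex of its children. Within a cell other than the root, it joins two distinct vertices when the pattern has a one at the pair formed by their sites. Thus sites are cliques, and $N$ is the union of the three sites of depth at most $1$. In particular $|N|=s$.

Index all the outward vectors as $\vf_\ell$, and write $|\ell|=k$ if $\vf_\ell$ belongs to a cell of depth $k-1$. Let $\vg_\ell$ be the inward vector of the corresponding child if $|\ell|\le L'$, and let $\vg_\ell=0$ if $|\ell|=L'+1$. Define
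\begin{equation}\label{omega}
\vv_\ell=\vf_\ell+\vg_\ell,\qquad\bO=\bar\rho\,\bI+\rho\sum_\ell\vv_\ell\vv_\ell^T.
\end{equation}
The vectors $\vf_\ell$ and the nonzero $\vg_\ell$ form an orthonormal basis of the vectors that are constant on sites. Therefore $\sum_\ell(\vf_\ell\vf_\ell^T+\vg_\ell\vg_\ell^T)$ vanishes between different sites. Each \emph{mixed term} $\vf_\ell\vg_\ell^T+\vg_\ell\vf_\ell^T$ is supported on pairs from a parent and its child, and so lies in $\cL_G$. Hence $\bO\in\cL_G$. Its eigenvalues are $1-\rho$, $1$ and $1+\rho$, so (C1) holds.

The space $\mathbb R^p$ is the orthogonal sum of the spaces $\mathrm{span}(\vf_\ell,\vg_\ell)$, which we call \emph{links}, and of the spaces of vectors that are supported on one site and sum to zero. All these spaces are invariant under $\bO$. On a two-dimensional link, $\bO$ acts as $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. It acts as $1$ on a one-dimensional link, and as $\bar\rho$ on the zero-sum spaces. The zero-sum space of the root is spanned by $\vu=(\ve_i-\ve_j)/\sqrt2$.

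Finally we attach weights to the links. The link with $|\ell|=1$ has weight $\theta_\ell=1$. If $\vf_{\ell'}$ is an outward vector with eigenvalue $\lambda_a$ in the cell whose inward vector is $\vg_\ell$, set $\theta_{\ell'}=\lambda_a\theta_\ell$. Put
\[
z_k=\sum_{|\ell|=k}\theta_\ell^2,\qquad\bPhi_k=\sum_{|\ell|=k}\theta_\ell\vf_\ell\vf_\ell^T,\qquad\bPsi_k=\sum_{|\ell|=k}\theta_\ell\vg_\ell\vg_\ell^T.
\]
The ratio $z_{k+1}/z_k$ is the value of $\mu$ at depth $k$. Hence
\begin{equation}\label{weights}
z_k=1\ \ (k\le L+1),\qquad z_k=2^{k-L-1}\ \ (k\ge L+1),\qquad\theta_\ell^2\le q^{1-L}\ \ (|\ell|>L).
\end{equation}
Multiply (\ref{pattern}) by the weight of the link entering the cell, and sum over the cells of depth $k$. For $1\le k\le L'$, this shows that
\begin{equation}\label{support}
\bPsi_k+\bPhi_{k+1}\in\cL_G,\qquad\text{and}\qquad\frac{\bPhi_{k+1}}{z_{k+1}}-\frac{\bPsi_k}{z_k}\ \text{ vanishes on }\cE.
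\end{equation}
The splitters preserve the total squared weight while making each individual weight small. This hides the deep links from a procedure with a limited budget. The cells with pattern $\bI_3$ let a complete-data estimator average over more and more links, which keeps $V$ small.

\subsection{The Complete-Data Variance}

Define
\[
\alpha=\zeta\coth(L\eta),\qquad\beta=\frac{\zeta}{\sinh(L\eta)},\qquad v_1=\bar\rho^{\,2}+\alpha,\qquad v_0=v_1-\frac{\beta^2}{\alpha+5\zeta^2}.
\]
Note that $\alpha^2-\beta^2=\zeta^2$ and $\alpha\le1$, with $\alpha=1$ when $L=1$.

\begin{lemma}\label{energy}
For the instance (\ref{omega}), $V\le v_0/2$. Moreover,
\[
(\alpha+5\zeta^2)v_0\le12\zeta^2,\qquad v_1-v_0\ge\frac{\beta^2}6,\qquad\frac{v_1-v_0}{v_0}\ge\frac1{12\sinh^2(L\eta)}.
\]
\end{lemma}

\noindent\textit{Proof:} For a sequence $a=(a_0,\dots,a_{L'})$ with $a_0=1$, let
\[
\bA(a)=\bPhi_1-\vu\vu^T+\sum_{k=1}^{L'}a_k\Big(\frac{\bPhi_{k+1}}{z_{k+1}}-\frac{\bPsi_k}{z_k}\Big).
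\]
Since $\bPhi_1-\vu\vu^T=2\bC$, (\ref{support}) and Lemma \ref{dual} give $V\le\|\bA(a)\|_{\bO}^2/2$. On a link with $|\ell|=k\le L'$, the matrix $\bA(a)$ acts as $(\theta_\ell/z_k)\,\mathrm{diag}(a_{k-1},-a_k)$. Adding the contributions of the invariant spaces gives
\begin{equation}\label{chain}
\|\bA(a)\|_{\bO}^2=\bar\rho^{\,2}+\sum_{k=1}^{L'}\frac{a_{k-1}^2+a_k^2-2\rho^2a_{k-1}a_k}{z_k}+\frac{a_{L'}^2}{z_{L'+1}}.
\end{equation}
Let $b_k=\sinh\{(L-k)\eta\}/\sinh(L\eta)$ for $0\le k\le L$, and $b_k=0$ for $k>L$. The addition formula for $\sinh$ gives
\begin{equation}\label{euler}
2b_k=\rho^2(b_{k-1}+b_{k+1})\ \ (0<k<L),\qquad1-\rho^2b_1=\alpha,\qquad\rho^2b_{L-1}=\beta.
\end{equation}
For a real number $y$, take $a_k=b_k+yb_{L-k}$ for $k\le L$, and $a_k=y$ for $k>L$. By (\ref{euler}), the first $L$ terms of the sum in (\ref{chain}) add up to
\[
a_0(a_0-\rho^2a_1)+a_L(a_L-\rho^2a_{L-1})=\alpha(1+y^2)-2\beta y.
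\]
By (\ref{scales}) and (\ref{weights}), all the later terms in (\ref{chain}) add up to at most $\{4(1-\rho^2)+2^{L-L'}\}y^2\le5\zeta^2y^2$. The choice $y=\beta/(\alpha+5\zeta^2)$ yields $V\le v_0/2$. The choice $y=0$ yields an identity needed later,
\begin{equation}\label{v1}
\|\bA(b)\|_{\bO}^2=v_1.
\end{equation}
Since $\alpha+5\zeta^2\le6$, we have $v_1-v_0\ge\beta^2/6$ and
\[
(\alpha+5\zeta^2)v_0=\bar\rho^{\,2}(\alpha+5\zeta^2)+\zeta^2+5\alpha\zeta^2\le12\zeta^2.
\]
It follows that $(v_1-v_0)/v_0\ge\beta^2/(12\zeta^2)$, which is the last claim. \hfill$\square$

\section{Conclusion}

Under (C1) and (C2), we have found the order of the worst-case efficiency loss for one precision matrix entry at every measurement budget $m\ge2$. The Le--Zhong estimator sits at the transition between two regimes. Below its budget, the loss rises from $\kappa$ to $\kappa^3$ and beyond. Above its budget, the loss falls only as the inverse square of $\log m$ until it reaches constant order. Adaptive choice of variables changes neither order. These are worst-case statements, so they are compatible with the good performance of small balls in the experiments of Meng et al.\ (2014). Our constants $c$ and $C$ do not coincide, and the exact constant in the exponent of the budget in Corollary \ref{cor} remains open.

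\appendix
\section*{APPENDIX}

A \emph{rule} reads coordinates of a single vector $\bX$ one at a time, choosing each coordinate, and when to stop, from the values already read. Let $\cF$ be the $\sigma$-field of its readings. With $\xi$ as in (\ref{score}), the \emph{information} of the rule is $\E\{\E(\xi\mid\cF)^2\}$. Let $I_m(\bO,\bH)$ be the supremum of the information over rules that read at most $m$ coordinates.

We repeatedly use the fact that choices based on past readings do not alter conditional laws. Given the history of a procedure, the rows remain independent, and each has the usual Gaussian conditional law given its revealed coordinates. This follows by induction on the number of readings.

\begin{lemma}\label{vantrees}
Let $\bH\in\cL_G$, and suppose that $\limsup_{t\to0}I_m(\bO+t\bH,\bH)\le I^*$ for some $I^*>0$. Then every sequence of procedures with budget $m$ has $\cR\ge H_{ij}^2/I^*$.
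\end{lemma}

\noindent\textit{Proof:} We may assume $\bH\ne0$. Write $\bO_t=\bO+t\bH$, and let $\E_t$ and $\xi_t$ be the corresponding expectation and score. Let $Z_k$ be the conditional expectation of $\xi_t(\bX_k)$ given the final history, including the seed. As the readings proceed, these $n$ conditional expectations are martingales that start at zero, and each reading changes only one of them. Hence $Z_1,\dots,Z_n$ are uncorrelated. If the seed and all rows except the $k$th are held fixed, the readings in row $k$ follow a rule, and $Z_k$ is the conditional score of that rule. Thus
\begin{equation}\label{add}
\E_t\Big(\sum_kZ_k\Big)^2=\sum_k\E_tZ_k^2\le nI_m(\bO_t,\bH).
\end{equation}

Fix $M$, and let $a=M/(2\|\bH\|\sqrt n)$. Give $t$ the prior density $\varphi(t)=a^{-1}\cos^2\{\pi t/(2a)\}$ on $[-a,a]$, which has Fisher information $\pi^2/a^2$. Let $\tilde\omega$ be the point of the interval $[\omega_{ij}-M/\sqrt n,\ \omega_{ij}+M/\sqrt n]$ nearest to $\hat\omega$, and let $\Delta_t=\tilde\omega-\omega_{ij}-tH_{ij}$. For $|t|\le a$, the quantity $n\Delta_t^2$ is at most the loss in (\ref{risk}) at $\bO_t$. Since $\tilde\omega$ is bounded, integration by parts in the complete-data model gives, for large $n$,
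\[
H_{ij}=\int\E_t\Big[\Delta_t\Big\{\sum_k\xi_t(\bX_k)+\frac{\varphi'(t)}{\varphi(t)}\Big\}\Big]\varphi(t)\,dt.
\]
The error $\Delta_t$ is a function of the history, so we may replace $\xi_t(\bX_k)$ by $Z_k$. By the Cauchy--Schwarz inequality, $\E_tZ_k=0$ and (\ref{add}),
\[
\int n\E_t\Delta_t^2\,\varphi(t)\,dt\ge\frac{H_{ij}^2}{I^*+o(1)+4\pi^2\|\bH\|^2/M^2}.
\]
Let $n\to\infty$ and then $M\to\infty$. \hfill$\square$

\medskip
The next two lemmas bound the information of a rule. The first is used for $m\ge s$ and the second for $m<s$. We say that a coordinate $u$ \emph{meets} a subspace if $\ve_u$ is not orthogonal to it.

\begin{lemma}\label{blocks}
Suppose that $\mathbb R^p$ is an orthogonal sum of subspaces $U_b$, each invariant under $\bO$ and $\bH$. Let $I_b$ be half the trace of $(\bS\bH)^2$ on $U_b$. The information of a rule is at most $\E\sum_{b\in\mathcal B}I_b$, where $\mathcal B$ indexes the subspaces met by the coordinates that the rule reads.
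\end{lemma}

\noindent\textit{Proof:} The projections of $\bX$ on the $U_b$ are independent. The score is $\sum_b\xi_b$, where $\xi_b$ is a function of the $b$th projection with mean zero and variance $I_b$. Whenever the rule reads a coordinate, reveal the projections on all the subspaces that it meets. They determine that coordinate, so this enlarges $\cF$ and cannot decrease the information. At each step the subspaces to be revealed are determined by the past, and the unrevealed projections retain their original joint law. The conditional score is therefore $\sum_{b\in\mathcal B}\xi_b$. It is a sum of martingale differences whose conditional variances add up to $\sum_{b\in\mathcal B}I_b$. \hfill$\square$

\begin{lemma}\label{spread}
Let $\bB=\bS\bH\bS$, and let $\bP$ be an orthogonal projection with $\bB=\bP\bB\bP$. Put $\delta=\max_{|S|\le m}\tr(\bS_{SS}^{-1}\bP_{SS})$. Then $I_m(\bO,\bH)\le5\|\bB\|^2\delta^2$.
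\end{lemma}

\noindent\textit{Proof:} Let $\bY=\bP\bO\bX$. Then $\bX^T\bH\bX=\bY^T\bB\bY$ and $\mathrm{Cov}(\bY,\bX)=\bP$. Let $\bM_k$ be the conditional mean of $\bY$ after $k$ readings. Gaussian conditioning gives $\bM_k=\bM_{k-1}+\vc_kW_k$, where $\vc_k$ is determined by the past and $W_k$ is standard normal and independent of the past. The conditional covariance of $\bY$ decreases by $\vc_k\vc_k^T$. We take $\vc_k=0$ after the rule stops. If $S$ is the final set of coordinates, the total decrease in the trace of the covariance is
\[
\sum_k\|\vc_k\|^2=\tr(\bS_{SS}^{-1}\bP_{SS})\le\delta.
\]
By Doob's inequality, $\E\max_k\|\bM_k\|^2\le4\delta$. The $k$th increment of the conditional score is
$-W_k\vc_k^T\bB\bM_{k-1}-\frac12(W_k^2-1)\vc_k^T\bB\vc_k$. Hence the information equals
\[
\E\sum_k\Big\{(\vc_k^T\bB\bM_{k-1})^2+\tfrac12(\vc_k^T\bB\vc_k)^2\Big\}\le\|\bB\|^2\Big(\delta\,\E\max_k\|\bM_k\|^2+\tfrac12\delta^2\Big)\le5\|\bB\|^2\delta^2.
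\]
This proves the lemma. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem \ref{lower}(a):} Use the instance of Section 4 with $s_*=1$. Let $q$ be the largest power of $4$ with $q^2\le4s$, and let $L=2+\lceil\log_q(96m)\rceil$. Then $4\le q\le s$ and $q^3\ge4q^2>s$. It follows that
\begin{equation}\label{Lbound}
L\le7+3\log m/\log s\le10\log m/\log s.
\end{equation}
The closed neighborhood of a vertex in a splitter has at most $\max(s,2q)+q+2q(2q-1)\le18s$ elements. Every other closed neighborhood has at most $4s$. Thus (C2) holds.

With the sequence $b$ from the proof of Lemma \ref{energy}, define
\[
\bH=\bO\bA(b)\bO+\beta\sum_{|\ell|>L}\theta_\ell\vv_\ell\vv_\ell^T.
\]
On a link with $|\ell|=k\le L$, the first term has diagonal entries $\theta_\ell(b_{k-1}-\rho^2b_k)$ and $\theta_\ell(\rho^2b_{k-1}-b_k)$. It vanishes on the deeper links. By (\ref{euler}), $\bH$ differs by a linear combination of mixed terms from
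\[
\alpha\bPhi_1-\bar\rho^{\,2}\vu\vu^T+\sum_{k=1}^{L-1}(b_k-\rho^2b_{k+1})(\bPsi_k+\bPhi_{k+1})+\beta\sum_{k=L}^{L'}(\bPsi_k+\bPhi_{k+1}).
\]
So $\bH\in\cL_G$ by (\ref{support}), and $H_{ij}=(\alpha+\bar\rho^{\,2})/2=v_1/2$.

Apply Lemma \ref{blocks} to the decomposition into links and zero-sum spaces. By (\ref{v1}), the values $I_b$ of the zero-sum spaces and of the links with $|\ell|\le L$ add up to $\|\bA(b)\|_{\bO}^2/2=v_1/2$. For a link with $|\ell|>L$, we have $\vv_\ell^T\bS\vv_\ell\le2$. By (\ref{weights}), its value is
\[
\tfrac12\beta^2\theta_\ell^2(\vv_\ell^T\bS\vv_\ell)^2\le2\beta^2q^{1-L}.
\]
Each coordinate meets at most $2q$ links. A rule that reads $m'$ coordinates on average therefore has information at most
\begin{equation}\label{affine}
\frac{v_1}2+4m'\beta^2q^{2-L}\le\frac{v_1}2+\frac{m'}{m}\cdot\frac{\beta^2}{24}.
\end{equation}
The same subspaces are invariant under $\bO+t\bH$, and the finitely many values $I_b$ change by factors $1+O(t)$. So Lemma \ref{vantrees} applies with $I^*=(v_1+\beta^2/12)/2$. Because (\ref{affine}) is affine in $m'$, the sum over rows in (\ref{add}) obeys the same bound when only the total number of readings is limited to $nm$. In either case, Lemma \ref{energy} gives
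\[
2\cR\ge\frac{v_1^2}{v_1+\beta^2/12}\ge v_1-\frac{\beta^2}{12}\ge v_0+\frac{v_1-v_0}2.
\]
Using Lemma \ref{energy} again, together with $\sinh(5y)\ge5\sinh y$ for $y\ge0$, we obtain
\[
\frac{\cR}V\ge1+\frac1{24\sinh^2(L\eta)}\ge\coth^2(5L\eta).
\]
Finally, $5L\eta\le Cx$ by (\ref{scales}) and (\ref{Lbound}). \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem \ref{lower}(b):} Use the instance of Section 4 with $L=1$ and $s_*=s$. There are no splitters, and every closed neighborhood has at most $3s+s+6s=10s$ elements. Since $\alpha=1$, Lemma \ref{energy} gives $V\le6\zeta^2\le C/\kappa$. It remains to show that $\cR\ge c\Gamma^2$.

Put $\gamma=(s-m)/s$. We first show that
\begin{equation}\label{eig}
\lambda_{\min}(\bS_{SS})\ge c(1+\kappa\gamma)\qquad\text{whenever }1\le|S|\le m.
\end{equation}
Let $\bPi$ be the projection on the eigenspace of $\bO$ with eigenvalue $\bar\rho$. This eigenspace contains all the zero-sum spaces and all the vectors $\vf_\ell-\vg_\ell$ with $|\ell|\le L'$. Since $\bS\succeq\bI/2$ and $\bS\succeq\kappa\bPi/2$, it suffices to prove that $\|\vx\|\le CZ$ for every $\vx$ with at most $m$ nonzero coordinates, where $Z=\|\bPi\vx\|/\sqrt\gamma$.

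Let $\vx_a$ be the restriction of $\vx$ to a site $a$, and let $\vx_a^\perp$ be its projection on the zero-sum space of that site. Then $\sum_a\|\vx_a^\perp\|^2\le\gamma Z^2$. If $\vx$ vanishes on at least a fraction $\gamma$ of site $a$, the Cauchy--Schwarz inequality gives $\|\vx_a^\perp\|^2\ge\gamma\|\vx_a\|^2$. This applies to every site of depth at least $2$, since each has $s$ vertices. It also applies to at least one of the three remaining sites, since they have $s$ vertices together. The restriction of $\vx$ to all the sites to which it applies thus has norm at most $Z$.

Let $y_0,y_1,y_2$ be the inner products of $\vx$ with the normalized indicators of the root site and of the two sites at depth $1$. At least one of them is at most $Z$ in absolute value. The bound $|\vx^T(\vf_\ell-\vg_\ell)|\le\sqrt2Z$ for the links with $|\ell|=1$ and $|\ell|=2$ gives
\[
\Big|y_0-\frac{y_1+y_2}{\sqrt2}\Big|\le\sqrt2Z,\qquad\Big|\frac{y_1-y_2}{\sqrt2}\Big|\le(\sqrt2+1)Z.
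\]
The common kernel of these two linear forms is spanned by $(\sqrt2,1,1)$, which has no zero coordinate. Hence all three of $|y_0|,|y_1|,|y_2|$ are at most $CZ$. We have now bounded every component of $\vx$, and (\ref{eig}) follows.

Let $\vf_*,\vg_*$ be the two vectors of the link with $|\ell|=1$, and define
\[
\bH=\bO\vg_*\vg_*^T\bO+\sum_{|\ell|>1}\theta_\ell\vv_\ell\vv_\ell^T.
\]
Since $\bO\vg_*=\rho\vf_*+\vg_*$, this matrix equals $\rho^2\bPhi_1+\sum_{k=1}^{L'}(\bPsi_k+\bPhi_{k+1})$ up to mixed terms. Thus $\bH\in\cL_G$ and $H_{ij}=\rho^2/2\ge1/18$.

For small $t$, let $\bS_t=(\bO+t\bH)^{-1}$ and $\bB_t=\bS_t\bH\bS_t$. We have $(\bO+t\bH)\vg_*=(1+t)\bO\vg_*$, and each $\vv_\ell$ with $|\ell|>1$ is an eigenvector of $\bO+t\bH$. Therefore $\bB_t$ is a linear combination of $\vg_*\vg_*^T$ and the matrices $\vv_\ell\vv_\ell^T$ with $|\ell|>1$. These vectors are orthogonal, and $|\theta_\ell|\le1$ gives $\|\bB_0\|\le2$.

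Let $\bP$ project on the vectors that are constant on sites and vanish at $i$ and $j$. Then $\bB_t=\bP\bB_t\bP$. Every site other than the root has at least $\lfloor(s-2)/2\rfloor\ge s/5$ vertices, so $\tr\,\bP_{SS}\le5m/s$ for $|S|\le m$. By (\ref{eig}), the quantity $\delta$ of Lemma \ref{spread} at $t=0$ satisfies
\[
\delta\le\frac{Cm}{s(1+\kappa\gamma)}\le\frac C\Gamma.
\]
Both $\delta$ and $\|\bB_t\|$ are continuous in $t$. By Lemma \ref{spread}, we may take $I^*=C/\Gamma^2$ in Lemma \ref{vantrees}. This gives $\cR\ge c\Gamma^2$. \hfill$\square$

\medskip
We turn to the upper bounds. The next lemma is a form of the exponential weighting argument of Combes and Thomas (1973).

\begin{lemma}\label{weight}
Assume (C1). Let $d(u)=\min\{\mathrm{dist}(i,u),r\}$ and $\bT=\mathrm{diag}(e^{\eta d(u)})$. Then $\langle\bA,\bT\bA\bT\rangle_{\bO}\ge0$ for every symmetric $\bA$.
\end{lemma}

\noindent\textit{Proof:} Write $\bO=\bO_0+\bU+\bU^T$, where $\bO_0$ holds the entries $(u,v)$ with $d(v)=d(u)$ and $\bU$ those with $d(v)=d(u)+1$. Conjugation by a diagonal unitary matrix shows that the spectrum of $\bO_0+z\bU+\bar z\bU^T$ depends on the complex number $z$ only through $|z|$. In particular, $\bO_0-\bU-\bU^T\preceq\lambda_{\max}(\bO)\bI\preceq\kappa\bO$. This rearranges to $\bO_0+\rho^{-1}(\bU+\bU^T)\succeq0$.

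The matrix $\bW=\bT^{-1/2}\bO\bT^{1/2}$ has symmetric part $\bW_1=\bO_0+\cosh(\eta/2)(\bU+\bU^T)$ and skew part $\bW_2=\sinh(\eta/2)(\bU-\bU^T)$. Because $\cosh^2(\eta/2)+\sinh^2(\eta/2)=\rho^{-2}$, both Hermitian matrices $\bW_1\pm\sqrt{-1}\,\bW_2$ are positive semidefinite. So is the real part of their Kronecker product, namely $\bW_1\otimes\bW_1+\bW_2\otimes\bW_2$. This is the symmetric part of $\bW\otimes\bW$. The quadratic form of $\bW\otimes\bW$ at $\mathrm{vec}(\bT^{1/2}\bA\bT^{1/2})$ equals $\langle\bA,\bT\bA\bT\rangle_{\bO}$. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem \ref{upper}:} The law of a standardized Gaussian sample covariance matrix does not depend on the parameter. The normal limits below therefore hold along every sequence of parameters in $\cL_G$ that tends to $\bO$, and $\cR$ is the limiting variance.

\smallskip
\noindent\textit{Part (a).} First let $r\ge1$ be arbitrary, and put $\bK=\bS_{SS}^{-1}$. A vertex outside $O$ has no neighbor outside $S$. By the Schur complement formula, $\bK$ agrees with $\bO_{SS}$ outside $O\times O$. Every $\bA\in\mathcal A$ vanishes on $O\times O$, so $\tr(\bA\bK)=\omega_{ij}$. The error of (\ref{ball}) is thus $\tr\{\hat\bA(\hat\bK-\bK)\}$. The minimizer $\hat\bA$ is a continuous function of $\hat\bK$, and the delta method gives
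\[
\cR=2\min_{\bA\in\mathcal A}\tr(\bA\bK\bA\bK).
\]
Let $\bA_0$ be the minimizer in Lemma \ref{dual}, and let $\bA_1$ be the minimizer under the additional constraint of vanishing on $O\times O$. The $S\times S$ block of $\bA_1$ lies in $\mathcal A$. The matrix $\bK$, padded with zeros, lies between $0$ and $\bO$ in the semidefinite order. Hence $\cR\le2\|\bA_1\|_{\bO}^2$.

Let $\bDel=\bA_1-\bA_0$, and let $\mathcal Z$ be the space of symmetric matrices that vanish on $\cE\cup(O\times O)$. By the optimality conditions, $\bA_1$ and $\bDel$ are orthogonal to $\mathcal Z$, and $\bA_0$ is orthogonal to $\bDel$. Put $\tau_0=e^{\eta d(j)}\le e^\eta$ and $\tau_1=e^{2r\eta}$. Both $\bT\bA_1\bT-\tau_0\bA_1$ and $\bT\bDel\bT-\tau_1\bDel$ lie in $\mathcal Z$. Lemma \ref{weight}, applied to $\bA_1-y\bDel$, now gives
\[
0\le\tau_0\|\bA_1\|_{\bO}^2-y(\tau_0+\tau_1)\|\bDel\|_{\bO}^2+y^2\tau_1\|\bDel\|_{\bO}^2\qquad\text{for all real }y.
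\]
Taking $y=(\tau_0+\tau_1)/(2\tau_1)$ yields $\|\bDel\|_{\bO}^2\le4\tau_0\tau_1(\tau_0+\tau_1)^{-2}\|\bA_1\|_{\bO}^2$. Since $\|\bA_0\|_{\bO}^2=\|\bA_1\|_{\bO}^2-\|\bDel\|_{\bO}^2$ and $\tau_1/\tau_0\ge e^{r\eta}$, we conclude that
\[
\frac{\cR}{V}\le\Big(\frac{\tau_1+\tau_0}{\tau_1-\tau_0}\Big)^2\le\coth^2(r\eta/2).
\]
For $r=1$ this reads $h/V\le(1+\rho^2)/(1-\rho^2)=(\kappa^2+1)/(2\kappa)\le\kappa$. For the radius in the statement, (C2) gives $|S|\le s(20s)^{r-1}\le s^{4r-3}\le m$. Also $r\ge\log m/(8\log s)$, so $r\eta/2\ge cx$ by (\ref{scales}).

\smallskip
\noindent\textit{Part (b).} Let $\vw$ and $\vw'$ be the $i$th and $j$th columns of $\bS_{NN}^{-1}$, and put $Q=(\vw^T\bX_N)(\vw'^T\bX_N)$. The derivative of $(\bS_{NN}^{-1})_{ij}$ with respect to $\bS_{NN}$, in a direction $\bB$, is $-\vw^T\bB\vw'$. Suppose that $Q=\sum_{b=1}^BQ_b$, where $Q_b$ is a quadratic form in $\bX_{S_b}$. Evaluating each $Q_b$ on the sample covariance of its panel, and adding, gives a linear unbiased estimator of $\vw^T\bS_{NN}\vw'$. The estimated least squares weights are consistent, so the Gauss--Markov theorem and the delta method give
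\begin{equation}\label{gm}
\cR\le B\sum_{b=1}^B\Var\,Q_b.
\end{equation}
The decomposition is used only in the analysis, and so it may depend on $\bO$.

Write $\|\vx\|_*^2=\vx^T\bS_{NN}\vx$, and let $\vx_T$ be $\vx$ with its coordinates outside $T$ set to zero. By the Gaussian moment formula, (\ref{h}) and (C1),
\begin{equation}\label{three}
\Var\{(\vx^T\bX_N)(\vx'^T\bX_N)\}\le2\|\vx\|_*^2\|\vx'\|_*^2,\qquad
\|\vw\|_*^2\|\vw'\|_*^2\le h,\qquad
\frac{\|\vx_T\|_*^2}{\|\vx\|_*^2}\le\kappa\frac{\|\vx_T\|^2}{\|\vx\|^2}.
\end{equation}

In design (i), assign $(\vw_{T_a}^T\bX_N)(\vw_{T_b}'^T\bX_N)$ to the panel $T_a\cup T_b$. Then (\ref{gm}) and (\ref{three}) give $\cR\le2g^2\kappa^2h$. Here $g\le4s/m\le12(s-m)/m$, so $\cR\le C\Gamma^2h$.

In design (ii), call a triple with union $T$ \emph{light} if
\[
\|\vw_T\|^2/\|\vw\|^2+\|\vw'_T\|^2/\|\vw'\|^2\le4/g.
\]
The left side has sum at most $2$ over the triples, so the number $g_0$ of light triples is at least $g/2$. Let $Q^U$ be $Q$ with the variables in $U$ set to zero. Every monomial of degree two avoids at least one set of a triple $(T_1,T_2,T_3)$. By inclusion and exclusion,
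\[
Q=\sum_{\emptyset\ne J\subseteq\{1,2,3\}}(-1)^{|J|+1}Q^{T_J},\qquad T_J=\bigcup_{a\in J}T_a.
\]
Each of these seven terms is a function of one of the three panels of the triple. For a light triple, (\ref{three}) and the triangle inequality bound the variance of each term by
\[
2h\big(1+\sqrt{4\kappa/g}\big)^4\le8h(1+4\kappa/g)^2.
\]
Average the identity over the light triples. At most $3g_0$ of the resulting forms $Q_b$ are nonzero, and each is $1/g_0$ times a sum of at most seven such terms. Thus (\ref{gm}) gives
\[
\cR\le3g\cdot3g_0\cdot\frac{49}{g_0^2}\cdot8h(1+4\kappa/g)^2\le Ch(1+\kappa/g)^2.
\]
Since $1/g\le6(s-m)/s$, this is at most $C\Gamma^2h$. \hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barnes, L.~P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \textit{Journal of Machine Learning Research} 21.

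Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. \textit{Journal of Machine Learning Research} 12.

Combes, J.~M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \textit{Communications in Mathematical Physics} 34.

Dasarathy, G., Singh, A., Balcan, M.-F. and Park, J.~H. (2016). Active learning algorithms for graphical model selection. \textit{Proceedings of AISTATS}.

Demko, S., Moss, W.~F. and Smith, P.~W. (1984). Decay rates for inverses of band matrices. \textit{Mathematics of Computation} 43.

Dempster, A.~P. (1972). Covariance selection. \textit{Biometrics} 28.

Eldar, Y.~C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. \textit{Proceedings of SODA}.

Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} 1.

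Le, T.-M. and Zhong, P.-S. (2021). High-dimensional precision matrix estimation with a known graphical structure. arXiv preprint.

Meng, Z., Wei, D., Wiesel, A. and Hero, A.~O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. \textit{IEEE Transactions on Signal Processing} 62. arXiv:1303.4756.

Raghunathan, T.~E. and Grizzle, J.~E. (1995). A split questionnaire survey design. \textit{Journal of the American Statistical Association} 90.

Scarlett, J. and Cevher, V. (2017). Lower bounds on active learning for graphical model selection. \textit{Proceedings of AISTATS}.

Vinci, G., Dasarathy, G. and Allen, G.~I. (2019). Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573.

Wiesel, A. and Hero, A.~O. (2012). Distributed covariance estimation in Gaussian graphical models. \textit{IEEE Transactions on Signal Processing} 60.

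\endgroup
\end{document}
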